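# The Optimal Competitive Ratio of Prediction-Free Workload and Energy Coordination in Data Center Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data centers that share workloads and energy must respect finite queues, batteries and lines without knowing the future. This paper determines how much of the offline optimal saving they can guarantee. Let $H$ be the total battery capacity divided by the smallest power rating. For a fixed ratio of price cap to profit margin, the optimal competitive ratio over all sharing networks and input sequences is $\Theta(\log H/\log\log H)$. More generally, suppose the online system has $\kappa$ times the storage of the offline one. Then a ratio $\rho\ge2$ is attainable exactly when $\kappa\rho$ is at least of order $1+\log H/\log\rho$. The upper bound is attained by a deterministic drift-plus-penalty rule with a small toll on charging and admission. It allows lossy batteries and inexact solutions. The lower bound holds for randomized algorithms on a tree of identical lines, even with prices known in advance.

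**Keywords:** data center; energy sharing; Lyapunov optimization; competitive analysis; storage network

## Nomenclature

| Symbol | Meaning |
|---|---|
| $P$, $\mu$ | Price cap and profit margin |
| $S$ | Total capacity of all queues and batteries |
| $R$, $H$ | Smallest power rating and turnover time |
| $W$, $Z$ | Saving and energy intake of a schedule |
| $\rho$, $\kappa$, $\tau$ | Competitive ratio, storage factor and toll |
| $\operatorname{Var}$, $\operatorname{med}$ | Total variation of a sequence and coordinatewise median |

## 1. Introduction

A regional cluster of data centers can offset fluctuating solar generation by deferring work, storing energy and sharing it among sites. Huang, Yan and Chen [1] combined these options in a prediction-free algorithm that keeps every queue and battery within its limits. Their optimality bound is an additive constant per slot, and its proof treats the inputs as independent over time. The constant can exceed the whole benefit of coordination. This leaves open what fraction of that benefit can be guaranteed on an arbitrary trace.

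Other work on storage networks also assumes stochastic inputs. Lyapunov optimization [2] gives additive gaps [3, 4], and linear-quadratic control gives scaling laws on grids [5]. Universal scheduling [6] allows arbitrary inputs, but its buffers grow linearly with the look-ahead of the benchmark.

Competitive ratios are known for one storage unit [7, 8] and for several inventories that do not exchange stock [9]. Recent regret bounds also concern one unit [10, 11]. A network adds a different difficulty: energy must be moved before it is known where the energy, or the free space, will be needed.

The closest results come from packet routing. When an adversary controls the links of an $n$-node network, the optimal ratio is $\Theta(n)$ [12]. Near-optimal throughput is possible with buffers enlarged in proportion to the path length [13]. These algorithms move a packet only when buffer levels differ by a threshold, and the toll used below is the same device. On a fixed line, a logarithmic ratio is known when packets announce their destinations [14]. To our knowledge, no sublinear ratio was known for general storage networks with unknown supply and demand.

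This paper makes two contributions.

1) **A guarantee for every network and every input.** A drift-plus-penalty rule attains ratio $O(\log H/\log\log H)$ with the same hardware as the offline optimum. With $O(\log H)$ times as much storage, it comes within any fixed tolerance of that optimum. The main tool is a price filter. It removes small oscillations in time while controlling price differences between sites, so the analysis does not depend on path lengths.

2) **A matching lower bound.** No online algorithm improves the tradeoff between storage and ratio by more than a constant factor. In particular, for $n$ unit batteries and unit ratings, the optimal ratio in the worst topology is $\Theta(\log n/\log\log n)$.

Section 2 formulates the problem, and Section 3 gives the algorithm and its guarantee. Section 4 treats inexact distributed solutions. Section 5 gives the lower bounds, and Section 6 concludes. The main proofs are in the appendices.

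## 2. Mathematical Formulation

### 2.1 System Overview

We use the model of [1], without its assumptions A1–A4. Front ends $j$ accept work and send it to back ends $i$. Back ends have solar panels and batteries, trade with the grid, and share energy over lines of fixed capacity. The topology is arbitrary.

The input of slot $t=1,\dots,T$ consists of requests $A_j(t)\ge0$, solar generation $z_i(t)\ge0$, and prices $0\le p_i^s(t)\le p_i^b(t)\le P$. It is revealed at the start of the slot and is otherwise arbitrary.

### 2.2 Modeling of Data Centers

**Workload flows.** The accepted, transferred and processed work satisfy
$$0\le a_j\le A_j(t),\qquad 0\le m_{ij}\le M_{ij},\qquad 0\le e_i\le E_i. \tag{1}$$
The queues change by $\Delta q_j^F=a_j-\sum_i m_{ij}$ and $\Delta q_i^B=\sum_jm_{ij}-e_i$.

**Energy flows.** Site $i$ buys $x_i$, sells $y_i$, charges $c_i$, discharges $d_i$, and receives $u_{ik}$ from site $k$:
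$$x_i,y_i\ge0,\quad 0\le c_i\le C_i,\quad 0\le d_i\le D_i,\quad u_{ik}=-u_{ki},\quad |u_{ik}|\le U_{ik}=U_{ki}, \tag{2}$$
$$e_i=v_i+d_i-c_i+\sum_ku_{ik},\qquad v_i:=z_i(t)+x_i-y_i. \tag{3}$$
Its battery level, measured above the minimum, changes by $\Delta b_i=\eta_cc_i-d_i/\eta_d$, where $\eta_c,\eta_d\in(0,1]$.

Let $\mathcal X_t$ be the set of decisions satisfying (1)–(3). States are recorded at the end of each slot, and all queues and batteries start empty. A schedule is *feasible* if its decisions lie in $\mathcal X_t$ and
$$0\le q_j^F(t)\le Q_j^F,\qquad 0\le q_i^B(t)\le Q_i^B,\qquad 0\le b_i(t)\le B_i. \tag{4}$$
Queue capacities are positive. A site without a battery has $B_i=C_i=D_i=0$ and no battery state.

Let $S$ be the sum of the capacities in (4). Let $R$ be the smallest positive rating among the $U_{ik},C_i,D_i$. The *turnover time* is
$$H=\Big\lceil \sum_iB_i/R\Big\rceil ,$$
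with $H=1$ if there is no battery or no positive rating.

### 2.3 Offline Benchmark

We measure cost relative to the idle decision, which rejects all work and sells all solar energy. The *saving* of a decision $X$ is
$$w_t(X)=\sum_j\gamma_ja_j-\sum_{i,j}\alpha_{ij}m_{ij}-\sum_i\Big[\beta_i(c_i+d_i)+p_i^bx_i-p_i^s(y_i-z_i)\Big],$$
where $0\le\gamma_j\le P$ and $\alpha_{ij},\beta_i\ge0$. Maximizing $W=\sum_tw_t$ is equivalent to minimizing the cost in [1]. The *intake* of a schedule is $Z=\sum_{t,i}v_i(t)^+$.

For $\kappa\ge1$, a *$\kappa$-benchmark* is a schedule, chosen with full knowledge of the input, that remains feasible when the capacities in (4) are divided by $\kappa$. Its variables carry a star. An algorithm is *$\rho$-competitive with storage factor $\kappa$* if
$$\mathbb E W\ge W^*/\rho-\text{const}$$
for all $\kappa$-benchmarks, with a constant independent of the input and of $T$.

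An input has *margin* $\mu\in(0,P]$ if some optimal benchmark satisfies $W^*\ge\mu Z^*$. Section 5.2 shows that some margin is necessary for a finite ratio. A price tick provides one.

**Proposition 1.** If $\eta_c=\eta_d=1$ and all prices and cost coefficients are multiples of $\mu$, then the input has margin $\mu$.

The proof is in Appendix A.

## 3. Online Algorithm

### 3.1 Lyapunov Optimization Based Method

Collect the backlogs and the free battery space in the vector $s=(q^F,q^B,B-b)$. Let $S_n$ be the capacity of coordinate $n$, and define
$$L(s)=\frac P2\sum_n\frac{s_n^2}{S_n},\qquad \pi_n(t)=\frac{Ps_n(t)}{S_n}.$$
Write $\lambda_i(t)=P(1-b_i(t)/B_i)$ for the battery coordinates of $\pi(t)$.

The tolled quantity is $Y(X)=\sum_ja_j+\eta_c\sum_ic_i$. In slot $t$, the algorithm solves the convex quadratic program
$$\textbf{P}_t:\qquad \max_{X\in\mathcal X_t}\ \ w_t(X)-\tau Y(X)-L\big(s(t-1)+\Delta s(X)\big).$$
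Unlike the rule in [1], it keeps the quadratic term of the drift and includes a toll. The toll only guides decisions and is never paid.

### 3.2 Performance Guarantee

**Proposition 2.** The solutions of $\textbf P_t$ satisfy (4).

The proof is in Appendix A. The main theorem needs no margin assumption.

**Theorem 1.** Fix $\Lambda\ge1$ and $0<\varepsilon\le P$. Set
$$K=\lfloor\log_{2\Lambda}H\rfloor,\qquad \tau=\frac{\varepsilon}{12K+21}.$$
For every input, every $\kappa\ge1$ and every $\kappa$-benchmark,
$$W\ \ge\ \frac{W^*-\varepsilon Z^*}{\rho_0}-2PS,\qquad \rho_0=\max\Big\{\Lambda+\frac{21}\kappa,\ \frac{50P}{\kappa\tau}\Big\}. \tag{5}$$

The proof is in Appendices B and C.

For example, take $\Lambda=1$ and $\kappa\ge50(12\log_2H+21)P/\varepsilon$. Then $\rho_0\le1+\varepsilon/(50P)$. Thus a logarithmic factor of storage replaces perfect forecasts, up to a loss of order $\varepsilon$ per unit of energy.

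**Corollary 1.** Let $\rho\ge2$. On inputs with margin $\mu$, the algorithm can be tuned to be $\rho$-competitive with storage factor $\kappa$ whenever
$$\kappa\rho\ \ge\ 5600\,\frac P\mu\,\big(1+\log_\rho H\big). \tag{6}$$
In particular, with $\kappa=1$ it attains ratio $O\big(\frac P\mu\cdot\frac{\log H}{\log\log H}\big)$ as $H\to\infty$.

*Proof.* Take $\Lambda=\rho/2$ and $\varepsilon=\mu/4$. Then (6) gives $\rho_0\le3\rho/4$, and some optimal benchmark has $W^*-\varepsilon Z^*\ge3W^*/4$. ∎

## 4. Distributed Implementation

The objective of $\textbf P_t$ separates over sites once the shared variables are duplicated, so the ADMM splitting of [1] can be used. That paper stops the iteration early and repairs the result. To measure the effect of such truncation, define
$$G_t(X)=w_t(X)-\tau Y(X)-\langle\pi(t),\Delta s(X)\rangle,\qquad \zeta_t=\max_{\mathcal X_t}G_t-G_t(X(t)).$$
Here $X(t)$ is the implemented decision, and $\pi(t)$ is held fixed at the state it produces. An exact solution of $\textbf P_t$ has $\zeta_t=0$ by first-order optimality.

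**Proposition 3.** Every feasible schedule satisfies (5) with $\sum_t\zeta_t$ subtracted from the right-hand side.

Truncation errors therefore add up without being amplified by the dynamics. Appendix C proves this together with Theorem 1.

## 5. Worst-Case Studies

### 5.1 Impact of the Network

**Theorem 2.** Let $\rho\ge2$ and $\kappa\ge1$, and let $H$ be an integer with
$$\kappa\rho<\tfrac1{41}\log_\rho H .$$
There is a cluster with turnover time at most $H$ on which no online algorithm, even a randomized one, is $\rho$-competitive with storage factor $\kappa$.

The cluster is a tree with unit ratings and identical lossless batteries of capacity $\kappa$. The inputs have $P=\mu=1$, and their prices are known in advance.

The proof is in Appendix D. Its nested adversary is related to those used for buffer-size lower bounds, as in [15]. Here it must cause the loss of most of the energy, where those bounds need only one overflow. For fixed $P/\mu$, Theorem 2 matches (6) up to a constant factor.

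### 5.2 Impact of the Margin

A standard martingale argument shows that the factor $P/\mu$ is also needed. Take one lossless battery of capacity $\kappa$ with unit ratings and $\beta=0$, and no work or solar energy. Let $P$ be an integer. Let $p^b=p^s=p(t)$ be the stationary reflecting simple random walk on $\{0,\dots,P\}$, so that $\mu=1$.

The benchmark earns $\sum_{t<T}(p(t+1)-p(t))^+$, whose mean is $(T-1)/2$. An online algorithm earns at most $\sum_{t<T}b(t)(p(t+1)-p(t))$. The price has positive drift only at $0$, which has probability $1/(2P)$. The online mean is therefore at most $\kappa(T-1)/(2P)$, which forces $\kappa\rho\ge P/\mu$.

## 6. Conclusion

For fixed $P/\mu$, the findings are as follows.

1. With equal hardware, the optimal competitive ratio is $\Theta(\log H/\log\log H)$.
2. A storage factor $\Theta(\log H)$ is necessary and sufficient for a constant ratio.
3. A tolled drift-plus-penalty rule attains the whole tradeoff.

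The constants are large and have not been optimized. The lower bounds treat $H$ and $P/\mu$ separately, so it remains open whether their contributions must multiply as in (6).

## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** A schedule is a circulation in a time-expanded network with a root node for the outside world. The root feeds site $i$ through a solar arc of cost $p_i^s$ and capacity $z_i$, and through a grid arc of cost $p_i^b$. Exports return to the root at cost $-p_i^s$. Work is represented by reversed arcs, which lead from a site through the queues to the root, where admission has cost $-\gamma_j$. Final states are joined to the root. The zero circulation is the idle schedule.

Decompose an optimal circulation into simple cycles and delete those with nonpositive profit. The result is still feasible and optimal. Each remaining cycle earns at least $\mu$ per unit and leaves the root at most once. Hence $W^*\ge\mu Z^*$. ∎

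**Proposition 2.** Suppose (4) holds at time $t-1$. We show that $\pi(t)\in[0,P]$ coordinatewise. The decision $X(t)$ maximizes $G_t$. Each violation below forces the listed variable to be positive, and the listed change then strictly increases $G_t$.

| Violation | Positive variable | Change | Gain per unit |
|---|---|---|---|
| $\lambda_i<0$ | $c_i$ | lower $c_i$, raise $y_i$ | $\beta_i+p_i^s+\eta_c(\tau-\lambda_i)$ |
| $\lambda_i>P$ | $d_i$ | lower $d_i$, raise $x_i$ | $\beta_i-p_i^b+\lambda_i/\eta_d$ |
| $\pi_j^F>P$ | $a_j$ | lower $a_j$ | $\pi_j^F-\gamma_j+\tau$ |
| $\pi_i^B<0$ | $e_i$ | lower $e_i$, raise $y_i$ | $p_i^s-\pi_i^B$ |
| $\pi_i^B>P$ or $\pi_j^F<0$ | some $m_{ij}$ | lower $m_{ij}$ | $\alpha_{ij}+\pi_i^B-\pi_j^F$ |

The last row uses the bounds obtained from the two rows above it. ∎

## Appendix B. A Price Filter

The symbols $x,y,z,p,s$ are local to this appendix. The filter combines $L^1$ total variation penalties [16] at geometrically spaced scales with a staircase fidelity term. Part (b) adapts the argument of Crandall and Tartar [17].

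**Lemma 1.** Let $n\le H$ and $\delta_0=6(K+1)\tau$. There is a map $\mathcal F:\mathbb R^n\to\mathbb R^n$ with the following properties.

(a) $\|\mathcal Fx-x\|_\infty\le\delta_0$ and $\min x\le(\mathcal Fx)_t\le\max x$.

(b) For all $x,x'\in\mathbb R^n$, $g\in(0,1]$ and $\alpha\in\mathbb R$,
$$\sum_t\big(g(\mathcal Fx)_t-(\mathcal Fx')_t-\alpha-(1-g)\delta_0\big)^+\le\Lambda\sum_t(gx_t-x'_t-\alpha)^+ .$$

(c) If $\lambda_t-\tau\le x_t\le\lambda_t$ for all $t$, then $\operatorname{Var}(\mathcal Fx)\le\operatorname{Var}(\lambda)+\tau$.

*Proof.* By scaling, assume $\tau=1$. Let $\chi$ be the continuous odd function with slope $4\Lambda$ within distance $1/(4\Lambda)$ of the integers, and slope $4$ elsewhere. For every integer $k$,
$$\chi\big(k\pm\tfrac1{4\Lambda}\big)=\chi(k)\pm1,\qquad |\chi(k)|\le6|k|. \tag{7}$$
Let $\Psi'=\chi^{-1}$ and $\sigma_\ell=(2\Lambda)^\ell/4$. Minimize
$$\sum_t\Psi(x_t-y_t)+\sum_{\ell=0}^K\Big(\|y-z^\ell\|_1+\sigma_\ell\operatorname{Var}(z^\ell)\Big) \tag{8}$$
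over $y,z^0,\dots,z^K\in\mathbb R^n$. A minimizer exists by coercivity, and $y$ is unique because $\Psi$ is strictly convex. Put $\mathcal Fx=y$.

Optimality is equivalent to the existence of $p_t^\ell,s_t^\ell\in[-1,1]$, with $s_0^\ell=s_n^\ell=0$, such that
$$x_t=y_t+\chi(p_t),\qquad p_t=\sum_\ell p_t^\ell,\qquad p_t^\ell=\sigma_\ell(s_{t-1}^\ell-s_t^\ell), \tag{9}$$
and such that $p_t^\ell=\operatorname{sign}(y_t-z_t^\ell)$ and $s_t^\ell=\operatorname{sign}(z_{t+1}^\ell-z_t^\ell)$ whenever the arguments are nonzero. In particular, $\sum_tp_t=0$ and $|p_t|\le K+1$.

**Part (a).** The first bound follows from (7) and (9).

Each term of (8) is a convex function of a difference of two coordinates. Hence (8) is submodular in $(x,y,z)$. If $x\le x'$, the coordinatewise minimum of the two minimizers is therefore optimal for $x$, so $\mathcal Fx\le\mathcal Fx'$. The map also fixes constant sequences and commutes with adding constants. This gives the second bound.

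**Part (b).** First let $x\le x'$. By (9),
$$x'_t-x_t=y'_t-y_t+\omega_t(p'_t-p_t)\quad\text{for some }\omega_t\in[4,4\Lambda].$$
Divide by $\omega_t$ and sum over $t$. Since $y'\ge y$, we get $\sum(y'-y)\le\Lambda\sum(x'-x)$.

For arbitrary $x,x'$, apply this to the pair $x'\le\max(x,x')$ and use monotonicity:
$$\sum(\mathcal Fx-\mathcal Fx')^+\le\Lambda\sum(x-x')^+. \tag{10}$$

The sign conditions are unchanged when $y$ and all $z^\ell$ are multiplied by $g$. Therefore
$$g\mathcal Fx=\mathcal F\big(gx+(1-g)\chi(p)\big)\le\mathcal F(gx)+(1-g)\delta_0 .$$
Now apply (10) to $gx-\alpha$ and $x'$.

**Part (c).** Assume $y$ is not constant. A *plateau* is a maximal interval on which $y$ is constant. A bar denotes the average over a plateau.

*Claim.* For each jump of $y$ and each $\ell$, there is $k_\ell\in\{-1,0,1\}$ such that
$$\bar p^\ell(\text{lower plateau})\le k_\ell\le\bar p^\ell(\text{upper plateau}). \tag{11}$$
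Moreover, $k_\ell=0$ only if $z^\ell$ jumps at the same place in the same direction.

By time reversal, it suffices to consider $y_{t+1}>y_t$. If $z_{t+1}^\ell>z_t^\ell$, then $s_t^\ell=1$. Summing (9) over each of the two plateaus gives (11) with $k_\ell=0$.

Otherwise $y-z^\ell$ strictly increases at the jump, so one of the following holds.

- $y_{t+1}>z_{t+1}^\ell$. Then $p_{t+1}^\ell=1$, so $s_{t+1}^\ell<1$ and $z^\ell$ cannot increase at the next step. By induction, $p^\ell=1$ on the whole upper plateau. Take $k_\ell=1$.
- $y_t<z_t^\ell$. Then $p_t^\ell=-1$, so $s_{t-1}^\ell<1$. Induction backwards gives $p^\ell=-1$ on the whole lower plateau. Take $k_\ell=-1$.

This proves the claim.

Call $k=\sum_\ell k_\ell$ the *index* of the jump. By (11), it lies between the averages $\bar p$ on the lower and upper plateaus. Along a monotone stretch of $y$, the indices are thus nondecreasing from the bottom to the top.

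Let $I$ be an interior plateau that is a local maximum. Choose $\ell=\lfloor\log_{2\Lambda}|I|\rfloor\le K$. Then
$$|\bar p^\ell(I)|\le\frac{2\sigma_\ell}{|I|},\qquad \frac1{4\Lambda}<\frac{2\sigma_\ell}{|I|}\le\frac12 .$$
So neither jump bounding $I$ has $k_\ell=1$. If one has $k_\ell=-1$, then $\bar p^\ell(I)-k_\ell\ge1/2$ at that jump. If both have $k_\ell=0$, then $\bar p^\ell(I)=2\sigma_\ell/|I|$. Adding (11) for the other levels, we find that at least one of the two indices $k$ satisfies
$$\bar p(I)\ge k+\tfrac1{4\Lambda}. \tag{12}$$
The symmetric statement holds at interior local minima.

In each local maximum choose a point with $p_t\ge\bar p$, and in each local minimum choose one with $p_t\le\bar p$. Count the two end plateaus as extrema. Consider a monotone stretch with chosen points $t_-$ at the bottom and $t_+$ at the top. Let $k_-\le k_+$ be the indices of its bottom and top jumps. Then
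$$x_{t_+}-x_{t_-}\ \ge\ y_{t_+}-y_{t_-}+\big[\chi(p_{t_+})-\chi(k_+)\big]+\big[\chi(k_-)-\chi(p_{t_-})\big].$$
Both brackets are nonnegative. By (7) and (12), each interior extremum makes one of its own brackets at least $1$.

If there are $N$ interior extrema, summing over the $N+1$ stretches gives
$$\operatorname{Var}(y)+N\le\sum(x_{t_+}-x_{t_-})\le\operatorname{Var}(\lambda)+N+1 .\qquad∎$$

## Appendix C. Proofs of Theorem 1 and Proposition 3

We extract prices from the online schedule, filter them in hindsight, and use them to bound the benchmark.

### C.1 Prices from the online schedule

Let $\nu_i(t)$ be optimal multipliers of (3) in the linear program $\max_{\mathcal X_t}G_t$. Since $x_i$ and $y_i$ are unbounded, $p_i^s\le\nu_i\le p_i^b$. The Lagrangian separates, and strong duality gives $\max_{\mathcal X_t}G_t=O_t+J_t$, where
$$O_t=\max_{a,m,e,x,y}\Big\{\sum_j(\gamma_j-\tau)a_j-\sum_{i,j}\alpha_{ij}m_{ij}-\sum_{\rm queues}\pi\,\Delta q+\sum_i\big[p_i^s(y_i-z_i)-p_i^bx_i+\nu_i(v_i-e_i)\big]\Big\},$$
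$$J_t=\sum_{i<k}U_{ik}|\nu_i-\nu_k|+\sum_i\Big[C_i\big(\eta_c(\lambda_i-\tau)-\nu_i-\beta_i\big)^++D_i\big(\nu_i-\lambda_i/\eta_d-\beta_i\big)^+\Big].$$
The maximum is over (1) and $x,y\ge0$. The idle decision shows that $O_t\ge0$.

Convexity gives $\langle\pi(t),s(t)-s(t-1)\rangle\ge L(s(t))-L(s(t-1))$, and $L(s(0))\le PS/2$. With $Y=\sum_tY(X(t))$, it follows that
$$\sum_t(O_t+J_t)+\tau Y\ \le\ W+\frac{PS}2+\sum_t\zeta_t. \tag{13}$$

Form a directed network with a node $i$ for each site and a node $i'$ for each battery. Omit arcs of zero capacity, so that every capacity is at least $R$.

| Arc $\mathsf a$ | Flow $f_{\mathsf a}$ | Capacity $\bar f_{\mathsf a}$ | Gain $g_{\mathsf a}$ | Cost $\alpha_{\mathsf a}$ |
|---|---|---|---|---|
| $k\to i$ | $u_{ik}^+$ | $U_{ik}$ | $1$ | $0$ |
| $i\to i'$ | $c_i$ | $C_i$ | $\eta_c$ | $\beta_i$ |
| $i'\to i$ | $d_i/\eta_d$ | $D_i/\eta_d$ | $\eta_d$ | $\eta_d\beta_i$ |

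For node prices $\xi$, the unit profit of an arc is
$$r_{\mathsf a}(\xi)=g_{\mathsf a}\xi_{\rm head}-\xi_{\rm tail}-\alpha_{\mathsf a}.$$
Set $\xi_i=\nu_i$ and $\xi_{i'}=\operatorname{med}(\lambda_i-\tau,\nu_i,\lambda_i)$. These prices are nonnegative, and
$$\sum_{\mathsf a}\bar f_{\mathsf a}\,r_{\mathsf a}(\xi(t))^+\le J_t. \tag{14}$$
Indeed, charging is profitable only if $\xi_{i'}>\nu_i$, which forces $\xi_{i'}=\lambda_i-\tau$. Discharging is profitable only if $\xi_{i'}<\nu_i$, which forces $\xi_{i'}=\lambda_i$.

### C.2 Filtering over an arbitrary horizon

**Lemma 2.** Let $\delta=\delta_0+4\tau$. There are nonnegative prices $\hat\xi(t)$ with $\|\hat\xi(t)-\xi(t)\|_\infty\le\delta$ such that
$$\sum_{t,\mathsf a}\bar f_{\mathsf a}\big(r_{\mathsf a}(\hat\xi(t))-(1-g_{\mathsf a})\delta\big)^+\le\Lambda\sum_tJ_t, \tag{15}$$
$$\sum_iB_i\operatorname{Var}(\hat\xi_{i'})\le25\sum_iB_i\operatorname{Var}(\lambda_i)+21\sum_tJ_t+21\tau\sum_iB_i. \tag{16}$$
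Here $\operatorname{Var}(\lambda_i)$ is taken over $t=0,\dots,T$.

*Proof.* **Calm slots.** Call slot $t$ *calm* if $J_t\le R\tau$. For such a slot, (14) gives $\sum_{\mathsf a}r_{\mathsf a}(\xi(t))^+\le\tau$.

Give the empty path at node $n$ the value $\xi_n(t)$. Prefixing an arc $\mathsf a$ to a path changes its value from $V$ to $g_{\mathsf a}V-\alpha_{\mathsf a}$. Let $\tilde\xi_n(t)$ be the largest value of a simple path starting at $n$. Then
$$\xi(t)\le\tilde\xi(t)\le\xi(t)+\tau,\qquad r_{\mathsf a}(\tilde\xi(t))\le0\ \text{ for all }\mathsf a.$$
The last inequality holds because prefixing a cycle to a path of value $V$ gives a value at most $\max(V,0)$. In particular, $|\tilde\xi_{i'}(t)-\lambda_i(t)|\le\tau$.

**Construction.** Split time into blocks of $H$ slots, the last possibly shorter. Let $h^0=P$ at every node. If block $k$ has a calm slot, choose one, $t_k$, and put
$$h^k=\operatorname{med}\big(h^{k-1},\ \tilde\xi(t_k)-\tau,\ \tilde\xi(t_k)+\tau\big).$$
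Otherwise put $h^k=h^{k-1}$. This is the play operator of hysteresis theory [18].

On block $k$, apply $\mathcal F$ to the price sequence $\xi$ of each node, and call the result $\varphi$. Define
$$\hat\xi(t)=\operatorname{med}\big(h^k,\ \varphi(t)-4\tau,\ \varphi(t)+4\tau\big).$$
Each $h^k$ lies between $h^{k-1}$ and $\tilde\xi(t_k)$ when it is updated, and $\hat\xi$ lies between $h^k$ and $\varphi$. So all these prices are nonnegative. Lemma 1(a) gives $|\hat\xi-\xi|\le\delta$.

**Proof of (15).** The median is monotone and commutes with increasing affine maps. Hence the profit of an arc at the median of three price vectors is at most the largest of its three profits. By induction, $r_{\mathsf a}(h^k)\le(1-g_{\mathsf a})\tau$. Therefore
$$\big(r_{\mathsf a}(\hat\xi)-(1-g_{\mathsf a})\delta\big)^+\le\big(r_{\mathsf a}(\varphi)-(1-g_{\mathsf a})\delta_0\big)^+ .$$
Lemma 1(b) and (14) now give (15).

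**Proof of (16).** Fix a battery and drop its index. Each update projects $h$ onto an interval of length $2\tau$ containing $\lambda(t_k)$. Thus $|h^k-\lambda(t_k)|\le2\tau$ and
$$|h^k-h^{k-1}|+|h^k-\lambda(t_k)|=|h^{k-1}-\lambda(t_k)|.$$
Since $h^0=\lambda(0)$, the triangle inequality and summation give $\operatorname{Var}(h)\le\operatorname{Var}(\lambda)$.

Let $V_k$ be the variation of $\lambda$ inside block $k$. By Lemma 1(a), $|\varphi(t)-\lambda(t')|\le V_k+\tau$ for all $t,t'$ in that block. Call the block *quiet* if it has a calm slot and $V_k\le\tau$. The variation of $\hat\xi$ is bounded as follows.

- Inside a quiet block, $|\varphi-h^k|\le4\tau$, so $\hat\xi=h^k$ is constant.
- Inside any other block, the variation is at most $V_k+\tau$, by Lemma 1(c).
- Between two quiet blocks, the jump is $|h^{k+1}-h^k|$.
- At any other boundary, the jump is at most that of $\lambda$ plus $V_k+V_{k+1}+10\tau$.

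If $N$ blocks are not quiet, these bounds add up to $\operatorname{Var}(\hat\xi)\le4\operatorname{Var}(\lambda)+21\tau N$. A full block with no calm slot contributes at least $HR\tau$ to $\sum_tJ_t$. Hence
$$N\le\frac{\operatorname{Var}(\lambda)}\tau+\frac{\sum_tJ_t}{HR\tau}+1 .$$
Multiply the resulting bound by $B_i$, sum over $i$, and use $\sum_iB_i\le HR$. ∎

### C.3 Bounding the benchmark

Substituting the benchmark's decisions into the definition of $O_t$ gives
$$W^*\le\sum_tO_t+\tau\sum_{t,j}a_j^*+\sum_t\sum_{\rm queues}\pi\,\Delta q^*+N^*, \tag{17}$$
where $N^*=\sum_{t,i}\big[\nu_i(e_i^*-v_i^*)-\beta_i(c_i^*+d_i^*)\big]$.

**Conservation.** Let $\ell^*=\sum_{t,\mathsf a}(1-g_{\mathsf a})f^*_{\mathsf a}$ be the energy lost by the benchmark. Its batteries start empty, so $\sum e^*+\sum(v^*)^-+\ell^*\le Z^*$. Consequently
$$\sum|e^*-v^*|+\ell^*\le2Z^*,\qquad \sum a^*\le Z^*+\sum_jQ_j^F+\sum_iQ_i^B. \tag{18}$$

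**Queues.** For a queue of capacity $Q$, we have $0\le q^*\le Q/\kappa$, $\pi\ge0$ and $\pi(0)=0$. Summation by parts bounds $\sum_t\pi\,\Delta q^*$ by $Q/\kappa$ times the total increase of $\pi$. Summing over the queues,
$$\sum_t\sum_{\rm queues}\pi\,\Delta q^*\le\frac P\kappa\Big(\sum a+\sum m\Big)\le\frac{2P}\kappa\sum a. \tag{19}$$

**Energy.** By (3), in each slot,
$$\sum_{\mathsf a}f^*_{\mathsf a}r_{\mathsf a}(\hat\xi)=\sum_i\big[\hat\xi_i(e_i^*-v_i^*)+\hat\xi_{i'}\Delta b_i^*-\beta_i(c_i^*+d_i^*)\big].$$
Using $|\hat\xi_i-\nu_i|\le\delta$, (15) and (18), we obtain
$$N^*\le2\delta Z^*+\Lambda\sum_tJ_t-\sum_{t,i}\hat\xi_{i'}\Delta b_i^* .$$
Since $\hat\xi\ge0$ and $b^*(0)=0$, summation by parts bounds the last term, with its sign, by $\kappa^{-1}\sum_iB_i\operatorname{Var}(\hat\xi_{i'})$. The online batteries also start empty, so
$$\sum_iB_i\operatorname{Var}(\lambda_i)=P\sum|\Delta b|\le2P\eta_c\sum c .$$

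Combine these estimates with (16)–(19). Since $2\delta+\tau=\varepsilon$ and $21\tau\le P$,
$$W^*-\varepsilon Z^*\le\sum_tO_t+\Big(\Lambda+\frac{21}\kappa\Big)\sum_tJ_t+\frac{50P}\kappa Y+PS .$$
By (13), the right-hand side is at most $\rho_0\big(W+2PS+\sum_t\zeta_t\big)$. This proves Proposition 3. Theorem 1 follows from Proposition 2 and $\zeta_t=0$. ∎

## Appendix D. Proof of Theorem 2

**The cluster.** Let $q$ be an even integer in $[8\rho,8\rho+2]$, and let $h=\lfloor8\kappa\rho\rfloor$. Take the complete $q$-ary tree of height $h$ with unit lines. Its $n=q^h$ leaves have lossless batteries of capacity $\kappa$, with unit ratings and $\beta_i=0$. The other sites have no battery, and no work arrives.

Since $q\le\rho^5$,
$$\ln(\kappa n)\le\ln\kappa+40\kappa\rho\ln\rho\le41\kappa\rho\ln\rho<\ln H .$$
So the turnover time is at most $H$.

**The input.** Define a random *episode* on a subtree of height $k$. For $k=1$, it is one slot in which every leaf of the subtree receives one unit of solar energy. For $k\ge2$, it has three steps.

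1. Choose half of the child subtrees uniformly at random, and run independent episodes on them in parallel.
2. Wait for $q^{k-1}$ slots.
3. Repeat step 1 with fresh random choices.

By induction, an episode lasts at most $2q^{k-1}$ slots.

A *round* is an episode on the whole tree with $p^s=0$, followed by one slot with $p^s=1$ and no solar energy. The buying price is always $1$. Rounds are repeated independently.

**The benchmark.** With unit batteries, it can fill an empty subtree during an episode, using only lines inside that subtree. This is clear for $k=1$.

For $k\ge2$, step 1 fills the chosen children. There are as many children chosen twice as children never chosen. During the wait, move the energy of the former to the latter at rate $q^{1-k}$ per leaf. No line carries more than one unit per slot. Step 3 then fills the remaining half.

The benchmark sells everything in the last slot, so it saves $n$ per round. The margin is $1$ by Proposition 1.

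**Online algorithms.** Consider an episode of height $k$. Fix the algorithm's random bits and all random choices outside this episode. Let $\Phi$ be the free battery space of the subtree at the start. Let $\Gamma=\sum(z_i-y_i)$, summed over the subtree and the slots of the episode. We claim that
$$\mathbb E\Gamma\le\theta_k\Phi+4q^{k-1},\qquad \theta_1=1,\quad\theta_k=\theta_{k-1}-\theta_{k-1}^2/4. \tag{20}$$

At most one unit per slot leaves the subtree through its parent line, and purchases only reduce free space. For $k=1$, this gives $\Gamma\le\Phi+1$.

For $k\ge2$, put $\theta=\theta_{k-1}$. Let $\Gamma_1$ be the contribution of steps 1–2, and $\Gamma_2$ that of step 3. A site contributes at most zero in a slot without solar energy. Each child is chosen with probability $1/2$, so the induction hypothesis gives
$$\mathbb E\Gamma_1\le\tfrac\theta2\Phi+2q^{k-1}.$$
The free space before step 3 is at most $\Phi-\Gamma_1+2q^{k-1}$, and the new choice is independent of the past. Hence
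$$\mathbb E\Gamma_2\le\tfrac\theta2\big(\Phi-\mathbb E\Gamma_1+2q^{k-1}\big)+2q^{k-1}.$$
Add $\mathbb E\Gamma_1$ to both sides. Its coefficient on the right becomes $1-\theta/2>0$, so substituting the first bound proves (20).

Since $1/\theta_k\ge1/\theta_{k-1}+1/4$, we have $\theta_h\le4/(h+3)$. Purchases cost $1$ and sales earn at most $1$. By energy conservation, the total saving is therefore at most the sum of the values $\Gamma$ of the top-level episodes. As $\Phi\le\kappa n$, the expected saving per round is at most
$$\Big(\frac{4\kappa}{h+3}+\frac4q\Big)n<\frac n\rho .$$
Averaging over inputs and letting the number of rounds grow rules out every additive constant. ∎
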